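# Two-Stage Distribution Regression: Optimal Sample Allocation with Unequal Bags

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study kernel distribution regression, where each input is a probability distribution seen only through a bag of sampled points. Existing rates concern bags of a common size and leave open how many points are needed in total. We settle this question over all sampling designs, including sequential ones. Let $b$ and $c$ be the capacity and source exponents. In the worst case over kernels with an $h$-Hölder feature map, the minimax excess risk with $n$ labels and $\Gamma$ points is of order
$$n^{-\frac{bc}{bc+1}}+\Gamma^{-\frac{hc}{hc+1}}+\Gamma^{-\frac{hbc}{bc+h}}\quad(h<1),\qquad n^{-\frac{bc}{bc+1}}+\Big(\frac{\log^2\Gamma}{\Gamma}\Big)^{\frac{c}{c+1}}\quad(h=1).$$
A multilevel ridge estimator with predetermined bag sizes attains these rates, while equal bags need polynomially more points. We also determine the minimax risk for every prescribed list of bag sizes, up to one logarithmic factor. For sliced Wasserstein and Laplace kernels, the optimal rate in the budget is $\Gamma^{-c/(c+2)}$.

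## 1. Introduction

In many learning tasks a label describes a whole population, such as the cells of a patient or the voters of a district, and only a sample from that population is available. Such tasks are modeled as two-stage distribution regression:
$$(x_i,y_i)\overset{\text{iid}}{\sim}\rho,\qquad z_{i,1},z_{i,2},\ldots\mid (x_i,y_i)\overset{\text{iid}}{\sim}x_i. \tag{1}$$
Here $x_i$ is an unobserved distribution on a space $\mathcal Z$, and $y_i$ is its label. The learner sees $y_i$ and a *bag* consisting of the first $N_i$ points, for $i=1,\ldots,n$. The goal is to estimate $f_\rho(x)=\mathbb E[y\mid x]$.

Every point must be collected and processed, so the natural cost is $\Gamma=\sum_iN_i$. Szabó et al. (2015) measured the error against this total and obtained the rate $\Gamma^{-2/7}$ for smooth targets of small effective dimension. Szabó et al. (2016) asked for the exact trade-off between cost and accuracy that two-stage sampling imposes, and gave an upper bound for ridge regression.

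Earlier work falls into two streams. The first applies a kernel method to the empirical distributions of bags of a common size $N$. With exactly observed inputs, the optimal rate is $n^{-bc/(bc+1)}$ (Caponnetto and De Vito 2007). Szabó et al. (2016) showed that ridge regression keeps this rate if $N\gtrsim n^{b(c+1)/(h(bc+1))}\log n$. Fang et al. (2020) removed the logarithm, Mücke (2021) treated stochastic gradient descent, and Meunier et al. (2022) treated sliced Wasserstein kernels. Bachoc et al. (2023) reduced the sufficient bag size for Gaussian kernels on nearly unbiased embeddings. All of these are upper bounds. Matching lower bounds are known for the related problem of linear regression on discretely observed curves (see Yan and Yao 2026).

The second stream lets the effort vary between examples. Cesa-Bianchi et al. (2010) use a random number of noisy copies of each input to learn with analytic kernels. Multilevel Monte Carlo (Heinrich 2001, Giles 2008) combines many cheap approximations with a few expensive ones. It has been applied to functions of expectations (Blanchet and Glynn 2015), to biased gradients (Hu et al. 2021), and to least squares with inexact responses (Haji-Ali et al. 2020). These results do not give minimax rates for (1), where the *inputs* are inexact and the error enters a covariance operator that must be inverted.

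Two questions remain. (1) *What accuracy is possible with bags of given, unequal sizes?* (2) *If the learner may distribute $\Gamma$ points freely, even in response to the data, what is the best allocation and what rate does it achieve?* We make three contributions.

First, we introduce a multilevel ridge estimator. It uses a moderately accurate feature as an instrument for a more accurate one, so that few large bags are needed.

Second, we answer both questions under the Hölder condition of Szabó et al. (2016). Theorem 1 answers the first up to one logarithmic factor. Theorem 2 answers the second up to constants, with a lower bound that covers all sequential designs.

Third, Theorem 3 gives the optimal rate in the budget for each of three standard kernels. For the two sliced Wasserstein kernels, it requires no density or smoothness of the input distributions.

Section 2 presents the model and the algorithm, and Section 3 bounds the error of the algorithm. Section 4 derives the allocations and minimax rates, and Section 5 concludes. Appendices A–D contain the remaining proofs.

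We write $a\lesssim a'$ if $a\le C_0a'$ for a constant $C_0$, and $a\asymp a'$ if also $a'\lesssim a$. Constants depend only on the parameters $b,c,h,L$ introduced below and, for the kernels in (3), on the kernel. For vectors in a Hilbert space, $(u\otimes v)\theta=\langle v,\theta\rangle u$. The Hilbert–Schmidt norm is $\|\cdot\|_{\rm HS}$.

## 2. The Multilevel Ridge Framework

We first state the assumptions, then describe the algorithm and the performance measure.

### 2.1. The Kernel and the Regression Function

Let $K(x,x')=\langle\Phi(x),\Phi(x')\rangle$ be a known kernel on distributions. The feature map $\Phi$ is measurable, takes values in a separable Hilbert space, and satisfies $\|\Phi\|\le1$. Let $\hat x_t$ be the empirical distribution of $t$ independent draws from $x$.

**Assumption 1.** There are $h\in(0,1]$ and $L\ge1$ such that $\big(\mathbb E\|\Phi(\hat x_t)-\Phi(x)\|^4\big)^{1/2}\le Lt^{-h}$ for all $x$ and all $t\ge1$.

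Let $\mathrm{MMD}(x,x')$ be the distance between the mean embeddings of $x$ and $x'$ under a base kernel bounded by one. We call $K$ an *$h$-Hölder kernel* if
$$\|\Phi(x)-\Phi(x')\|\le \mathrm{MMD}(x,x')^h. \tag{2}$$
This is the condition of Szabó et al. (2016), with its constant set to one. We also consider the Laplace kernel and the sliced Wasserstein kernels of Meunier et al. (2022):
$$e^{-\gamma\,\mathrm{MMD}(x,x')},\qquad e^{-\gamma\,\mathrm{SW}_1(x,x')},\qquad e^{-\gamma\,\mathrm{SW}_2^2(x,x')},\qquad\gamma>0. \tag{3}$$
For the last two, $\mathcal Z$ lies in the unit ball of a Euclidean space. The quantity $\mathrm{SW}_p^p$ is the $p$th power of the $p$-Wasserstein distance between one-dimensional projections, averaged over directions. We assume that $K(\delta_z,\delta_{z'})<1$ for some $z,z'\in\mathcal Z$.

**Proposition 1.** *An $h$-Hölder kernel satisfies Assumption 1 with $L=2$. Each kernel in (3) satisfies Assumption 1 with $h=1/2$, and also*
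$$\mathbb E\big(K(\hat x_t,x')-K(x,x')\big)^2\lesssim t^{-1}\quad\text{for all }x,x'. \tag{4}$$

The proof is in Appendix A. Let $C=\mathbb E[\Phi(x)\otimes\Phi(x)]$, with eigenvalues $\mu_1\ge\mu_2\ge\cdots$. Fix $b>1$ and $c\in[1,2]$, and put $\alpha=bc/(bc+1)$.

**Assumption 2.** We have $|y|\le1$ and $\mu_j\le j^{-b}$ for all $j$. Moreover, $f_\rho=\langle\theta_*,\Phi(\cdot)\rangle$, where $\theta_*=C^{(c-1)/2}w$ and $\|w\|\le1$.

These are the usual capacity and source conditions with unit constants. As in Mücke (2021), the capacity is bounded only from above. Comparison with an integral gives
$$\operatorname{tr}\big(C(C+\lambda)^{-1}\big)\le\sum_j\frac1{1+\lambda j^b}\lesssim\lambda^{-1/b}. \tag{5}$$

### 2.2. The Algorithm

For $\lambda\in(0,1]$, define bag sizes and their accuracies by
$$t_l=2^l\big\lceil\lambda^{-(1-1/b)/h}\big\rceil,\qquad u_l=t_l^{-h},\qquad l=0,1,\ldots$$
Let $I$ be the first level with $6Lu_I\le\lambda$. Let $J$ be the first level $J\ge I$ with $u_J\le\lambda^c$. Then
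$$\tfrac12\lambda^{1-1/b}\le u_0\le\lambda^{1-1/b},\qquad u_I>\frac{\lambda}{12L},\qquad u_J>\frac{\lambda^c}{12L},\qquad J\lesssim\log\frac e\lambda. \tag{6}$$
For one bag, let $V_l$ be the feature of the empirical distribution of its first $t_l$ points. Put $U_l=V_{\min(l,I)}$ and $U_{-1}=V_{-1}=0$.

> **Algorithm 1 (Multilevel ridge regression).**
>
> **Sampling stage.** Form disjoint groups of bags. For $l=0,\ldots,J$, group $l$ has $n_l\ge1$ bags with $t_l$ points each. For each bag in group $l$, compute
> $$X_l=U_l\otimes V_l-U_{l-1}\otimes V_{l-1},\qquad Y_l=y\,(U_l-U_{l-1}).$$
> Let $\hat A$ and $\hat g$ be the sums over $l$ of the group averages of $X_l$ and $Y_l$, respectively.
>
> **Fitting stage.** Find $\hat\theta$ with $\|\hat\theta\|\le1$ such that
> $$\big\langle(\hat A+\lambda)\hat\theta-\hat g,\ \theta-\hat\theta\big\rangle\ge0\quad\text{whenever }\|\theta\|\le1. \tag{7}$$
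> Return $\hat f=\langle\hat\theta,\Phi(\cdot)\rangle$.

We make three remarks. First, the sums telescope in expectation:
$$A:=\mathbb E\hat A=\mathbb E[V_I\otimes V_J],\qquad g:=\mathbb E\hat g=\mathbb E[yV_I].$$
Thus $V_I$ serves as an instrument for $V_J$, as in classical errors-in-variables regression (Fuller 1987).

Second, (7) has a solution even though $\hat A$ need not be symmetric or positive. Let $\Pi$ be the projection onto the unit ball. The continuous map $\theta\mapsto\Pi(\theta-(\hat A+\lambda)\theta+\hat g)$ preserves the unit ball of the finite-dimensional span of the computed features. By Brouwer's theorem it has a fixed point, and every fixed point solves (7). Any measurable choice of solution may be used.

Third, (7) means that $(\hat A+\lambda+\nu)\hat\theta=\hat g$ for some $\nu\ge0$, with $\nu=0$ unless $\|\hat\theta\|=1$. This is a ridge system with one extra scalar unknown, and it can be written using kernel evaluations alone.

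### 2.3. The Minimax Risk

As in the earlier literature, we measure the excess risk $\mathcal E(\hat f)=\int(\hat f-f_\rho)^2\,d\rho$. If the test input is itself a bag of $t$ points, the root mean squared error of Algorithm 1 grows by at most $(Lt^{-h})^{1/2}$, since $\|\hat\theta\|\le1$.

A *sequential design* proceeds in steps. At each step it either opens a new bag and reads its label, or draws one more point from an open bag. The choice may depend on all earlier observations and on a random seed.

We consider three minimax values of $\mathbb E\,\mathcal E(\hat f)$. In each, the supremum is over all $\rho$ satisfying Assumption 2, and the infimum is over all estimators.

- $\mathcal R_K(N_1,\ldots,N_n)$ is the value for prescribed bag sizes.
- $\mathcal R^{\rm eq}_K(n,N)$ is the value for $n$ bags of size $N$.
- $\mathcal R^{\rm seq}_K(n,\Gamma)$ is the value when the infimum also ranges over sequential designs with at most $n$ bags and $\Gamma$ points.

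## 3. The Impact of Inexact Features

We now separate the error of Algorithm 1 into three parts. Let $W=(C+\lambda)^{-1/2}$ and $\theta_\lambda=(C+\lambda)^{-1}C\theta_*$. Define
$$B^2=\mathbb E\langle V_J-\Phi(x),\theta_\lambda\rangle^2,\qquad \xi=\|W(\hat g-g)\|+\|W(\hat A-A)\|_{\rm HS}.$$

**Proposition 2.** *Suppose Assumptions 1 and 2 hold, and run Algorithm 1 with any top level $J\ge I$. Then*
$$\mathcal E(\hat f)^{1/2}\le\underbrace{3\lambda^{c/2}}_{\text{regularization bias}}+\underbrace{4B}_{\text{feature bias}}+\underbrace{2\xi}_{\text{sampling error}}.$$

*Proof.* Put $r(x)=\langle\theta_*-\theta_\lambda,\Phi(x)\rangle$. Since $\|C\|\le1$ and $1\le c\le2$,
$$\|\theta_\lambda\|\le1,\qquad \mathbb E r^2=\|\lambda(C+\lambda)^{-1}C^{c/2}w\|^2\le\lambda^c,\qquad\lambda\theta_\lambda=\mathbb E[r\,\Phi(x)].$$
Let $\Delta=\hat\theta-\theta_\lambda$, $s=\|C^{1/2}\Delta\|$ and $S^2=s^2+\lambda\|\Delta\|^2=\|W^{-1}\Delta\|^2$. Write $e_l=V_l-\Phi(x)$. For $l\in\{I,J\}$, Assumption 1 gives $\mathbb E\langle e_l,\Delta\rangle^2\le\beta^2$, where $\beta^2=\lambda\|\Delta\|^2/6$. Hence
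$$\langle A\Delta,\Delta\rangle\ge s^2-2s\beta-\beta^2\ge\tfrac12s^2-3\beta^2,$$
and so $\langle(A+\lambda)\Delta,\Delta\rangle\ge S^2/2$.

Taking $\theta=\theta_\lambda$ in (7) gives
$$\langle(A+\lambda)\Delta,\Delta\rangle\le\langle g-(A+\lambda)\theta_\lambda,\Delta\rangle+\langle\hat g-g-(\hat A-A)\hat\theta,\Delta\rangle.$$
The last term is at most $\xi S$, because $\|\hat\theta\|\le1$. The label and the points are independent given $x$, so
$$g-(A+\lambda)\theta_\lambda=\mathbb E[r\,e_I]-\mathbb E\big[\langle e_J,\theta_\lambda\rangle V_I\big].$$
By the Cauchy–Schwarz inequality, the inner product of this vector with $\Delta$ is at most $\lambda^{c/2}\beta+B(s+\beta)\le(\lambda^{c/2}+2B)S$.

Therefore $S\le2\lambda^{c/2}+4B+2\xi$. Finally, $\mathcal E(\hat f)^{1/2}\le S+\lambda^{c/2}$. ∎

The inequality holds for every realization of the data, so second moments suffice to bound the risk. Define
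$$v_l=\begin{cases}u_l\,\lambda^{-1},&l\le I,\\ u_l\,\lambda^{-1/b},&l>I.\end{cases}$$

**Proposition 3.** *Under Assumptions 1 and 2, Algorithm 1 satisfies*
$$\mathbb E\,\mathcal E(\hat f)\lesssim\lambda^c+\sum_{l=0}^J\frac{v_l}{n_l}. \tag{8}$$
*For the kernels in (3), this remains true when the algorithm is run with $J=I$.*

*Proof.* The bags are independent, so
$$\mathbb E\xi^2\le2\sum_l\frac{\mathbb E\|WX_l\|_{\rm HS}^2+\mathbb E\|WY_l\|^2}{n_l}.$$
We show that each numerator is $\lesssim v_l$.

*Case 1: $l=0$.* Both norms are at most $\|WV_0\|$. By (5) and (6),
$$\mathbb E\|WV_0\|^2\le2\mathbb E\|W\Phi(x)\|^2+2Lu_0/\lambda\lesssim v_0.$$

*Case 2: $1\le l\le I$.* Both norms are at most $2\lambda^{-1/2}\|V_l-V_{l-1}\|$, and $\mathbb E\|V_l-V_{l-1}\|^2\lesssim u_l$.

*Case 3: $l>I$.* Here $Y_l=0$ and $X_l=V_I\otimes(V_l-V_{l-1})$, so
$$\|WX_l\|_{\rm HS}\le\big(\|W\Phi(x)\|+\lambda^{-1/2}\|e_I\|\big)\|V_l-V_{l-1}\|.$$
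Condition on $x$ and apply Assumption 1 and the Cauchy–Schwarz inequality. Together with (5), this gives $\mathbb E\|WX_l\|^2_{\rm HS}\lesssim(\lambda^{-1/b}+u_I/\lambda)u_l\lesssim v_l$.

Since $B^2\le Lu_J\le L\lambda^c$, Proposition 2 yields (8).

Now consider a kernel in (3) with $J=I$, and let $G=\mathbb E[e_I\otimes e_I]$. Then $\|G\|\le\lambda$. For an independent input $x'$, (4) gives
$$\|G^{1/2}C^{1/2}\|^2\le\operatorname{tr}(GC)=\mathbb E\langle e_I,\Phi(x')\rangle^2\lesssim t_I^{-1}=u_I^2\le\lambda^2.$$
Write $\theta_\lambda=C^aw'$ with $a=(c-1)/2\in[0,1/2]$ and $\|w'\|\le1$. Split $w'$ according to whether the eigenvalues of $C$ exceed $\lambda$. This gives
$$B=\|G^{1/2}C^aw'\|\le\|G^{1/2}C^{1/2}\|\lambda^{a-1/2}+\|G^{1/2}\|\lambda^a\lesssim\lambda^{c/2}.\qquad∎$$

## 4. Optimal Bag Sizes and Minimax Rates

We apply (8) in three settings. In each, we state a lower bound and then find an allocation that meets it.

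Throughout, $m_l=v_l\lambda^{-c}$ is the number of bags at which level $l$ contributes $\lambda^c$ to (8). By (6),
$$m_0\le\lambda^{-c-1/b},\qquad m_{l+1}\le2^{-h}m_l,\qquad m_l\ge\frac1{12L}\quad(l\le J). \tag{9}$$

### 4.1. Prescribed Bag Sizes

For $k\ge1$ and $u\in(0,1]$, define
$$\psi(k,u)=\max\Big\{\min\big\{u^c,\ (u/k)^{\frac c{c+1}},\ k^{-\alpha}\big\},\ \ \min\big\{u,\ (u/k)^\alpha\big\}\Big\}.$$
Appendix C constructs a single $h$-Hölder kernel $K_*$ on distributions over $\mathbb N$, depending only on $h$ and $b$, with the following property.

**Lemma 1.** *Let $k,t\ge1$ be integers. Consider a sequential design with a bounded number of steps in which at most $k$ bags receive more than $t$ points. For the kernel $K_*$, every estimator has worst-case risk $\gtrsim\psi(k,t^{-h})$.*

The two branches of $\psi$ correspond to two obstacles. In the first, the label depends on a detail of the input that small bags cannot reveal. In the second, such a detail biases the coefficients of features that are easy to observe. The next theorem shows that these obstacles determine the risk.

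**Theorem 1 (Prescribed sizes).** *Let $N_1\ge\cdots\ge N_n\ge1$. Set $N_{n+1}=1$ and*
$$\Psi=\max_{1\le k\le n+1}\psi\big(k,N_k^{-h}\big).$$
*Every kernel satisfying Assumption 1 has $\mathcal R_K(N_1,\ldots,N_n)\lesssim\Psi\log(e/\Psi)$. Moreover, $\mathcal R_{K_*}(N_1,\ldots,N_n)\gtrsim\Psi$.*

*Proof.* Fewer than $k$ bags have more than $N_k$ points, so Lemma 1 gives the lower bound.

For the upper bound, let $n_l=\lceil m_l\rceil$. By (9), there is a constant $M>12L$ such that, for every $\lambda\in(0,1]$ and $l\le J$,
$$1+\sum_{j=l}^Jn_j\le Mm_l.$$
Take $\lambda=M\Psi^{1/c}$. If $\lambda>1$, the zero estimator suffices, so assume $\lambda\le1$.

Let $k_l=1+\#\{i\le n:N_i\ge t_l\}$. Then $N_{k_l}\le t_l$. Since $\psi$ is nondecreasing in $u$, we have $\psi(k_l,u_l)\le\Psi$. We claim that $k_l\ge Mm_l$.

*Case 1: $l\le I$.* By (6), $u_l^c>\Psi$. The first branch of $\psi$ therefore forces
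$$k_l\ge\min\big\{u_l\Psi^{-1-1/c},\Psi^{-1/\alpha}\big\}\ge M\min\big\{u_l\lambda^{-1-c},\lambda^{-c-1/b}\big\}=Mm_l.$$

*Case 2: $I<l\le J$.* By (6), $u_l>\Psi$. The second branch forces $k_l\ge u_l\Psi^{-1/\alpha}\ge Mm_l$.

Thus at least $\sum_{j\ge l}n_j$ bags have $t_l$ or more points. We can fill groups $J,J-1,\ldots,0$ in that order, starting from the largest bags. By (8), the risk is $\lesssim(J+2)\lambda^c\lesssim\Psi\log(e/\Psi)$. ∎

### 4.2. A Fixed Sampling Budget

When the learner chooses the sizes, (8) leads to the allocation problem
$$\min_{\lambda,n_0,\ldots,n_J}\ \lambda^c+\sum_l\frac{v_l}{n_l}\qquad\text{subject to}\quad\sum_ln_l\le n,\quad\sum_ln_lt_l\le\Gamma.$$
If $h<1$, the cost concentrates near levels $I$ and $J$. If $h=1$, the products $t_lm_l$ are equal for all $l\le I$, and a squared logarithm appears. The following lemma, proved in Appendix C, shows that no design avoids it.

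**Lemma 2.** *If $h=1$, then $\mathcal R^{\rm seq}_{K_*}(n,\Gamma)\gtrsim(\log^2\Gamma/\Gamma)^{c/(c+1)}$ for all $n\ge1$ and $\Gamma\ge3$.*

**Theorem 2 (Fixed budget).** *For $n\ge1$ and $\Gamma\ge3$, let*
$$\varepsilon(n,\Gamma)=n^{-\alpha}+\begin{cases}\Gamma^{-\frac{hc}{hc+1}}+\Gamma^{-\frac{hbc}{bc+h}},&h<1,\\[3pt](\log^2\Gamma/\Gamma)^{\frac c{c+1}},&h=1.\end{cases}$$
*For every kernel satisfying Assumption 1, Algorithm 1 attains risk $\lesssim\varepsilon(n,\Gamma)$ with at most $n$ bags and $\Gamma$ points. Moreover,*
$$\mathcal R^{\rm seq}_{K_*}(n,\Gamma)\asymp\varepsilon(n,\Gamma),\qquad\text{whereas}\qquad\mathcal R^{\rm eq}_{K_*}(n,N)\asymp n^{-\alpha}+N^{-h}.$$

*Proof.* For the upper bounds, take $n_l=\lceil a_lm_l\rceil$, where
$$a_l=\begin{cases}\big(1+\min\{l,\,|l-I|,\,J-l\}\big)^2,&h<1,\\ \min\{(1+l)^2,\ J+1\},&h=1.\end{cases} \tag{10}$$
In both cases $\sum_l1/a_l\lesssim1$, so the risk is $\lesssim\lambda^c$. By (9), $n_l\lesssim a_lm_l$, and the number of bags is
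$$\sum_ln_l\lesssim m_0\sum_l(1+l)^22^{-hl}\lesssim\lambda^{-c-1/b}.$$

If $h<1$, the product $t_lm_l$ grows by the factor $2^{1-h}$ per level within each of the ranges $l\le I$ and $I<l\le J$. Hence, by (6),
$$\sum_ln_lt_l\lesssim t_Im_I+t_Jm_J\lesssim\lambda^{-c-1/h}+\lambda^{-c/h-1/b}. \tag{11}$$
If $h=1$, then $t_lm_l\le\lambda^{-1-c}$ for all $l$, so $\sum_ln_lt_l\lesssim\lambda^{-1-c}\log^2(e/\lambda)$.

Both budgets are respected when $\lambda^c$ is a large enough constant multiple of $\varepsilon(n,\Gamma)$. If this $\lambda$ exceeds one, we return the zero estimator instead. The largest bag has $t_J\lesssim\lambda^{-c/h}$ points, which also proves the upper bound for equal bags.

For the lower bounds, Lemma 1 with $(k,t)=(n,1)$ gives $n^{-\alpha}$. For equal bags, $(k,t)=(1,N)$ gives $N^{-h}$. Under a budget, at most $k=\lceil\Gamma/t\rceil$ bags receive more than $t$ points. We use two values of $t$.

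- Let $\lambda^{-c-1/h}=\Gamma$ and $t=\lceil\lambda^{-1/h}\rceil$. Then $t^{-h}\asymp\lambda$ and $k\asymp\lambda^{-c}$. The first branch of $\psi$ is $\gtrsim\lambda^c=\Gamma^{-hc/(hc+1)}$.
- Let $\lambda^{-c/h-1/b}=\Gamma$ and $t=\lceil\lambda^{-c/h}\rceil$. Then $t^{-h}\asymp\lambda^c$ and $k\asymp\lambda^{-1/b}$. The second branch is $\gtrsim\lambda^c=\Gamma^{-hbc/(bc+h)}$.

Lemma 2 covers $h=1$. ∎

Theorem 2 has three consequences. First, sequential sampling improves the worst-case risk by at most a constant factor, since (10) is fixed in advance. Second, equal bags need on the order of $\varepsilon^{-1/\alpha-1/h}$ points to reach risk $\varepsilon$, which is polynomially more than the optimum. Third, the optimal exponent changes at $h=b(c-1)/(bc-1)$. Above this value, it does not depend on the capacity $b$.

### 4.3. Sliced Wasserstein and Laplace Kernels

The kernel $K_*$ is built to be difficult, so we next examine the standard kernels in (3). Appendix D proves the following bounds.

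**Lemma 3.** *Let $K$ be one of the kernels in (3).*

1. *$\mathcal R^{\rm seq}_K(n,\Gamma)\gtrsim\Gamma^{-c/(c+2)}$.*
2. *If $b\ge2$, then $\mathcal R^{\rm seq}_K(n,\Gamma)\gtrsim n^{-\alpha}$ for every $\Gamma$.*
3. *For every integer $m\ge1$, $\mathcal R^{\rm eq}_K(n,N)\gtrsim N^{-c/2}n^{-1/m}$, with a constant that also depends on $m$.*

**Theorem 3 (Sliced Wasserstein and Laplace kernels).** *Let $K$ be one of the kernels in (3). For every $b>1$,*
$$\Gamma^{-\frac c{c+2}}\lesssim\mathcal R^{\rm seq}_K(n,\Gamma)\lesssim n^{-\alpha}+\Gamma^{-\frac c{c+2}},\qquad\mathcal R^{\rm eq}_K(n,N)\lesssim n^{-\alpha}+N^{-c/2}.$$
*If $b\ge2$, then*
$$\mathcal R^{\rm seq}_K(n,\Gamma)\asymp n^{-\alpha}+\Gamma^{-\frac c{c+2}},\qquad\min_{nN\le\Gamma}\mathcal R^{\rm eq}_K(n,N)=\Gamma^{-\frac c{c+2+1/b}+o(1)}.$$

*Proof.* Use the allocation (10) with $h=1/2$ and $J=I$. By Proposition 3, the risk is $\lesssim\lambda^c$. As in the preceding proof, the design uses $\lesssim\lambda^{-c-1/b}$ bags and $\lesssim t_Im_I\lesssim\lambda^{-c-2}$ points. Its largest bag has $\lesssim\lambda^{-2}$ points. This proves the upper bounds.

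The sequential lower bounds are parts 1 and 2 of Lemma 3. If $b\ge2$ and $nN\le\Gamma$, parts 2 and 3 give
$$\mathcal R^{\rm eq}_K(n,N)\gtrsim\Gamma^{-1/m}\max\{n^{-\alpha},N^{-c/2}\}\ge\Gamma^{-\frac1m-\frac c{c+2+1/b}}$$
for every fixed $m$. Balancing $n^{-\alpha}$ and $N^{-c/2}$ in the upper bound gives the matching exponent. ∎

For $b\ge2$, Theorem 3 and Lemma 3 also identify the common bag size that preserves the rate $n^{-\alpha}$. The size $n^{2b/(bc+1)}$ suffices, and no smaller power of $n$ does. The exponent given by the analysis of Szabó et al. (2016) with $h=1/2$ is $c+1$ times as large.

### 4.4. Discussions

**Comparison of costs.** Table 1 lists the exponent $p$ for which $\varepsilon^{-p}$ points yield risk $\varepsilon$. Logarithmic and $\varepsilon^{o(1)}$ factors are omitted. The "Earlier bound" column follows from the bag size of Szabó et al. (2016).

*Table 1. Exponent of the total number of points.*

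| Kernel | Earlier bound | Best equal bags | Best design |
|---|---|---|---|
| $h$-Hölder, worst case | $1+\frac1{bc}+\frac1h+\frac1{hc}$ | $1+\frac1{bc}+\frac1h$ | $\max\{1+\frac1{hc},\ \frac1h+\frac1{bc}\}$ |
| Example: $h=1$, $b=c=2$ | $2.75$ | $2.25$ | $1.5$ |
| Kernels in (3), $b\ge2$ | $3+\frac1{bc}+\frac2c$ | $1+\frac1{bc}+\frac2c$ | $1+\frac2c$ |
| Example: $b=c=2$ | $4.25$ | $2.25$ | $2$ |

The Gaussian kernel on mean embeddings satisfies Assumption 1 with $h=1$, so Theorem 2 gives it the exponent $1+1/c$. For this kernel, Theorem 3.4 of Bachoc et al. (2023) contains a term of order $1/(\lambda N)$. Reducing that term to $\lambda^{c/2}$ with $n\asymp\lambda^{-c-1/b}$ bags requires the exponent $3/2+1/c+1/(bc)$.

**Role of the instrument.** The feature that multiplies the residual needs squared accuracy only $\lambda$. The feature inside the residual needs squared accuracy $\lambda^c$. If both were refined to level $J$, our variance bound would be $u_l/\lambda$ at every level. The last term of (11) would then become $\lambda^{-c/h-1}$, which misses the optimum whenever $c>1$ and $h<1$.

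## 5. Conclusion

We determined the sampling cost of two-stage distribution regression over all sequential designs, both for the Hölder class and for three standard kernels. Optimal designs combine many small bags with a few large ones and need no adaptivity.

Several questions remain. Theorem 1 has a logarithmic gap, and the algorithm uses the parameters in Assumptions 1 and 2. For the kernels in (3), the term $n^{-\alpha}$ is shown to be necessary only when $b\ge2$. Our cost counts sampled points and not arithmetic operations, and we have not tested the estimator numerically.

## Appendix A. The Accuracy of Empirical Features

*Proof of Proposition 1.* The centered base features of the $t$ points are independent, have norm at most 2, and have second moment at most 1. Expanding the fourth power of the norm of their sum gives
$$\mathbb E\,\mathrm{MMD}(\hat x_t,x)^4\le\frac{4t+3t(t-1)}{t^4}\le\frac4{t^2}.$$
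The first claim follows from (2) and Jensen's inequality.

For the kernels in (3), let $d$ denote MMD for the first kernel and $\mathrm{SW}_1$ for the other two. Quantile functions $Q,Q',Q''$ with values in $[-1,1]$ satisfy
$$\Big|\int(Q-Q'')^2-\int(Q'-Q'')^2\Big|\le4\int|Q-Q'|.$$
This and the triangle inequality give $|K(x,x'')-K(x',x'')|\le4\gamma\,d(x,x')$ in all three cases. In particular, $\|\Phi(x)-\Phi(x')\|^2\le8\gamma\,d(x,x')$.

It remains to check that $\mathbb E\,d(\hat x_t,x)^2\le1/t$. For MMD, this is the variance of an average. For $\mathrm{SW}_1$, write each one-dimensional distance as $\int_{-1}^1|\hat F-F|$ in terms of distribution functions. Then apply Minkowski's inequality and $\mathbb E(\hat F-F)^2\le1/(4t)$. ∎

## Appendix B. Testing under Sequential Designs

All hard instances below have finitely many inputs, finite alphabets, and labels in $\{\pm1\}$ with conditional mean $f_\rho(x)$. We use the following observation to check the source condition:

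$(\ast)$ If $C\succeq\lambda$ on the span of the features, then every $f=\langle\theta,\Phi\rangle$ with $\mathbb Ef^2\le\lambda^c$ satisfies the source condition.

Indeed, take $\theta$ in that span and $w=C^{-(c-1)/2}\theta$. Then $\|w\|\le\lambda^{-c/2}\|C^{1/2}\theta\|\le1$.

The first lemma is a weighted form of Assouad's method (see Tsybakov 2009).

**Lemma 4.** *Let $\rho_\tau$ be indexed by sign vectors $\tau$, with input marginals at least $\rho_0/2$ for a probability measure $\rho_0$. Suppose the regression functions are $f_\tau=f_0+\sum_j\tau_j\varphi_j$, with $\varphi_j$ orthogonal in $L^2(\rho_0)$. Put $H=\sum_j\|\varphi_j\|^2$. Let $P_\tau$ be the law of the observations, and let $\tau^j$ be $\tau$ with coordinate $j$ flipped. If*
$$\sum_j\frac{\|\varphi_j\|^2}H\,\mathrm{KL}(P_\tau\|P_{\tau^j})\le\frac12\quad\text{for every }\tau, \tag{12}$$
*then every estimator has risk at least $H/8$ for some $\tau$.*

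*Proof.* Let $\hat\tau_j$ be the sign of $\langle\hat f-f_0,\varphi_j\rangle$. By Bessel's inequality,
$$\mathcal E(\hat f)\ge\frac12\sum_j\|\varphi_j\|^2\,\mathbf 1\{\hat\tau_j\ne\tau_j\}.$$
For uniform $\tau$, the error probability in coordinate $j$ is at least $\frac12\big(1-\mathbb E_\tau\mathrm{TV}(P_\tau,P_{\tau^j})\big)$. By (12) and the inequalities of Pinsker and Jensen, the weighted mean of these total variation distances is at most $1/2$. ∎

To bound a divergence, we may append *side information*, a function of $x_i$, to the record of each opened bag. The design ignores it, and the divergence can only increase.

Let $T_i$ be the number of points drawn from bag $i$. Its record consists of the side information, the label and these $T_i$ points. Given two hypotheses, let $Q$ and $Q'$ be the probabilities that a fresh bag begins with this record, and put $R_i=Q'/Q$. For unopened bags, put $T_i=0$ and $R_i=1$.

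**Lemma 5.** *If $|\log R_i|\le2$ always, then every sequential design with a bounded number of steps satisfies*
$$\mathrm{KL}(P\|P')\le2\sum_i\mathbb E_P(\log R_i)^2.$$

*Proof.* Given the seed, the probability of a feasible transcript is the product of the probabilities of its records. The likelihood ratio is therefore $\prod_iR_i$. A single $R_i$ is the likelihood ratio of the experiment in which only bag $i$ follows the second hypothesis, so $\mathbb E_PR_i=1$. The divergence with side information thus equals $\sum_i\mathbb E_P[R_i-1-\log R_i]$. Finally, $e^s-1-s\le2s^2$ for $|s|\le2$. ∎

Call $\omega$ a *digit* if it takes the values $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. Its *parity* is the uniform sign $\sigma=1-2|\omega|$.

**Lemma 6.** *Suppose the points of a bag have law $(1+\omega\delta g)\nu$, where $0<\delta\le1/16$ and $\omega$ is a digit independent of the side information. Suppose the side information determines $\nu$ and $g$, with $|g|\le3$ and $\int g\,d\nu=0$. Let $\hat\sigma_t$ be the conditional mean of $\sigma$ given the side information and the first $t$ points. If a sequential design draws $T$ points from this bag, then, whatever the law of the labels,*
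$$\mathbb E\hat\sigma_T^2\lesssim\mathbb E\min\{1,\delta^2T\}^2.$$

*Proof.* Let $S_t=\sum_{k\le t}g(z_k)$ and $\Lambda_\pm=\prod_{k\le t}(1\pm\delta g(z_k))$. Bayes' rule gives $\hat\sigma_t=(1-\Lambda)/(1+\Lambda)$, where $\Lambda=(\Lambda_++\Lambda_-)/2$. Since $|\log\Lambda_\pm\mp\delta S_t|\le9\delta^2t$,
$$|\hat\sigma_t|\le|\log\Lambda|\le\log\cosh(\delta S_t)+9\delta^2t\le\delta^2S_t^2+9\delta^2t.$$

Condition on the input and label of this bag, on all other bags, and on the seed. Then $T$ is a stopping time for the points of this bag. Also, $S_t$ is the sum of a martingale $M_t$ with increments bounded by 6 and a drift of size at most $9\delta t$.

Put $T'=\min\{T,\lceil\delta^{-2}\rceil\}$. Use the display when $\delta^2T<1$, and use $|\hat\sigma_T|\le1$ otherwise. This gives
$$\hat\sigma_T^2\lesssim\delta^4\big(M_{T'}^4+T'^2\big).$$
The Burkholder–Davis–Gundy inequality bounds $\mathbb EM_{T'}^4$ by a constant times the second moment of the quadratic variation. Hence $\mathbb EM_{T'}^4\lesssim\mathbb ET'^2$. Finally, $\delta^2T'\le2\min\{1,\delta^2T\}$. ∎

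## Appendix C. The Lower Bounds for Hölder Kernels

### C.1. Construction of the Kernel

Use the base kernel $\mathbf 1\{z=z'\}$ on $\mathbb N$. Then MMD is the $\ell_2$ distance between probability vectors.

Sections C.2 and C.3 define countably many finite *blocks* of inputs, with features of norm at most $1/2$. We place different blocks on disjoint alphabets and give them orthogonal feature spaces. Within a block, the vectors denoted by $e$ are orthonormal.

Every input puts mass $1/2$ on one special symbol, its *tag*, and no mass on other tags. Inputs with different tags are thus at distance at least $1/\sqrt2$. For such inputs, (2) holds if their features are within distance $1/\sqrt2$. This is automatic across blocks, and we check (2) within each block below.

We then extend $\Phi$ using two classical facts (see Wells and Williams 1975). By Schoenberg's theorem, $\ell_2$ with the metric $\|x-x'\|^h$ embeds isometrically in a Hilbert space. By Kirszbraun's theorem, a 1-Lipschitz map from a subset of one Hilbert space into another has a 1-Lipschitz extension to the whole space. So $\Phi$ extends to all distributions with (2) preserved. Projecting its values onto the unit ball defines $K_*$.

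### C.2. Proof of Lemma 1

We hide a sign using the limited independence of random polynomials (Joffe 1974). Let $u=t^{-h}$, and choose a prime $q\in[2t,4t]$. Consider polynomials $P$ over $\mathbb F_q$ of degree at most $t$ whose coefficient of degree $t$ is 0 or 1. Set $\sigma=-1$ in the first case and $\sigma=1$ in the second. The inputs are
$$x=\tfrac12\delta_{\rm tag}+\tfrac12\,\mathrm{Unif}\{(v,P(v)):v\in\mathbb F_q\}.$$

Given the tag and $\sigma$, the $t$ lower coefficients of $P$ are uniform. The values of $P$ at any $t$ distinct arguments are then independent and uniform. Hence, **given the tag, the first $t$ points are independent of $\sigma$.**

Distinct polynomials agree at no more than $t\le q/2$ arguments. Distinct inputs with the same tag are therefore at distance at least $1/(2\sqrt q)\ge1/(4\sqrt t)$. For these inputs, (2) holds if their features are within distance $\sqrt u/4$.

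For each pair of integers $t,D\ge1$, we define two blocks.

**First block.** The tag $j$ is uniform on $\{1,\ldots,D\}$, and $\sigma$ is an independent uniform sign. Put
$$\lambda=\min\Big\{\frac u{64D},D^{-b}\Big\},\qquad\Phi(x)=\sqrt{\lambda D}\,\sigma e_j.$$
Features have norm at most $\sqrt u/8$, so (2) holds. The operator $C$ has $D$ nonzero eigenvalues, all equal to $\lambda\le D^{-b}$. Let
$$f_\tau=\eta\tau_j\sigma,\qquad\eta^2=\min\{\lambda^c,D/(36k)\}.$$
By $(\ast)$, Assumption 2 holds.

Use the tag as side information, and compare $\tau$ with $\tau^j$. The law of the label given the tag does not depend on $\tau$. Hence $R_i=1$ unless bag $i$ has tag $j$ and $T_i>t$. In that case $|\log R_i|\le3\eta$, because the same bound holds for the log-ratio of the joint probabilities of $(x,y)$.

By Lemma 5, the left side of (12) is at most $18\eta^2k/D\le1/2$. Lemma 4 gives risk
$$\gtrsim\min\{(u/D)^c,\ D^{-bc},\ D/k\}.$$
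Let $r$ be the first branch of $\psi(k,u)$, and take $D=\lceil kr\rceil$. If $kr\le1$, then $D=1$ and the minimum is at least $r$. Otherwise $kr\le D\le2kr$, and the definition of $r$ gives $(u/(kr))^c\ge r$ and $(kr)^{-bc}\ge r$. In both cases the risk is $\gtrsim r$.

**Second block.** The tag $(j,s)$ is uniform on $\{1,\ldots,D\}\times\{\pm1\}$. Put
$$\lambda=(16D)^{-b},\qquad a=\sqrt u/2,\qquad\Phi(x)=\tfrac14(1+a\sigma)e_0+s\sqrt{\lambda D}\,e_j.$$
Since $\lambda D\le1/16$, we have $\|\Phi\|\le1/2$. Features with the same tag differ by at most $a/2=\sqrt u/4$. Any two features have squared distance at most $a^2/4+4\lambda D\le1/2$. Thus (2) holds.

Let $\delta^2=\min\{1/4,\ D/(36k),\ \lambda^c/a^2\}$ and $\kappa=1/100$. Under $\rho_\tau$, set
$$\mathbb E[\sigma\mid j,s]=\delta\tau_js,\qquad\theta_*=\kappa\Big(4e_0-\frac{a\delta}{\sqrt{\lambda D}}\sum_j\tau_je_j\Big).$$
Then $f_\tau=\kappa(1+a\sigma-a\delta\tau_js)$.

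We verify Assumption 2. We have $C_{00}=(1+a^2)/16$, and the compression of $C$ to $e_1,\ldots,e_D$ is $\lambda$ times the identity. The off-diagonal column $(C_{0j})_j$ has norm $a\delta\sqrt\lambda/4$. By interlacing, $\mu_i\le\lambda\le i^{-b}$ for $2\le i\le D+1$, so the capacity condition holds.

The Schur complement of $C-\lambda/2$ equals $C_{00}-\lambda/2-a^2\delta^2/8>0$, so $C\succeq\lambda/2$ on the span of the features. Write $\theta_*=(4\kappa/C_{00})Ce_0+\theta'$. Then $\theta'$ is orthogonal to $e_0$, and
$$\|\theta'\|\le\kappa a\delta(1+16\lambda)/\sqrt\lambda\le2\kappa a\delta/\sqrt\lambda.$$
The source condition follows from
$$\|C^{-(c-1)/2}\theta_*\|\le64\kappa+3\kappa a\delta\lambda^{-c/2}\le67\kappa<1.$$

The label has mean $\kappa$ given the tag, for every $\tau$. So again $R_i=1$ unless bag $i$ has index $j$ and $T_i>t$. Flipping $\tau_j$ changes the log-probability of $\sigma$ by at most $2.2\delta$. It changes the log-probability of the label given $x$ by at most $0.02\delta$. Thus $|\log R_i|\le3\delta$, and (12) holds as before.

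Apply Lemma 4, with $\rho_0$ the input law under which $\sigma$ is uniform. Here $H=\kappa^2a^2\delta^2$, so the risk is
$$\gtrsim\min\{u,\ uD/k,\ D^{-bc}\}.$$
Taking $D=\lceil(k/u)^{1/(bc+1)}\rceil$ gives the second branch of $\psi$. ∎

### C.3. Proof of Lemma 2

When $h=1$, we add one block for each integer $\ell\ge b$. Let $m=\lfloor\ell/b\rfloor$. The index $l$ ranges over $\ell-m<l\le\ell$, so $l\ge2$. Put
$$\delta_l=4^{-l},\qquad D_l=16^{\ell-l},\qquad\lambda=16^{-\ell}/144.$$
The tag $j$ is uniform on $\{1,\ldots,16^{m-1}\}$. Independently, draw independent digits $\omega_l$ with parities $\sigma_l$. Define
$$p=\frac12+\sum_l\omega_l\delta_l,\qquad x=\tfrac12\delta_{\rm tag}+\tfrac12\mathrm{Bernoulli}(p),\qquad\Phi(x)=\frac1{12}\sum_l\delta_l\sigma_l\,e_{l,\,j\bmod D_l}.$$

Suppose two inputs share a tag and their digits first differ at level $l$. Their values of $p$ differ by at least $\delta_l/3$, so their distance is at least $\delta_l/5$. Their features differ by at most $\frac16\delta_l\sqrt{16/15}\le\delta_l/5$. All features have norm below $1/12$. Hence (2) holds.

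The nonzero eigenvalues of $C$ all equal $\delta_l^2/(144D_l)=\lambda$. There are $\sum_lD_l\le16^m$ of them, and $\lambda\le16^{-mb}$. So the capacity condition holds. For a small constant $\kappa\le1$, let
$$f_\tau=\eta\sum_l\tau_{l,\,j\bmod D_l}\,\sigma_l,\qquad\eta^2=\kappa\lambda^c/m.$$
Then $|f_\tau|\le m\eta\le1/2$, and $(\ast)$ gives the source condition. The perturbation with index $(l,r)$ has squared norm $\eta^2/D_l$. These perturbations are orthogonal, and $H=\kappa\lambda^c$.

To compare hypotheses that differ at $(l,r)$, use the tag and all digits except $\omega_l$ as side information. Let $p^\circ=p-\omega_l\delta_l\in[5/12,7/12]$. Lemma 6 applies, with $g$ equal to $0$, $1/p^\circ$ and $-1/(1-p^\circ)$ on the tag, the symbol 1 and the symbol 0, respectively.

Let $f^\circ$ be the contribution of the other levels to $f_\tau$. If $j\not\equiv r\pmod{D_l}$, then $R_i=1$. Otherwise,
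$$R_i=\frac{1+yf^\circ-y\eta\tau_{l,r}\hat\sigma_{T_i}}{1+yf^\circ+y\eta\tau_{l,r}\hat\sigma_{T_i}},\qquad\text{so}\qquad|\log R_i|\le4\eta|\hat\sigma_{T_i}|.$$
By Lemmas 5 and 6, the left side of (12) is at most a constant times
$$\frac{\eta^2}m\sum_i\mathbb E\sum_l\frac{\min\{1,\delta_l^2T_i\}^2}{D_l}=\frac{144\lambda\eta^2}m\sum_i\mathbb E\sum_l\min\{16^l,\ 16^{-l}T_i^2\}\lesssim\frac{\kappa\lambda^{1+c}\,\Gamma}{m^2}.$$
The last step sums two geometric series and uses $\sum_iT_i\le\Gamma$.

Choose the smallest $\ell\ge b$ with $16^{-\ell}\le(\log^2\Gamma/\Gamma)^{1/(c+1)}$. Then $\lambda^{1+c}\asymp\log^2\Gamma/\Gamma$ and $m\asymp\log\Gamma$. So (12) holds for small enough $\kappa$, and Lemma 4 gives risk $\gtrsim\lambda^c$. ∎

## Appendix D. The Lower Bounds for Sliced Wasserstein and Laplace Kernels

*Proof of Lemma 3.* Choose $z,z'$ with $K(\delta_z,\delta_{z'})<1$, and let $x_p=(1-p)\delta_z+p\delta_{z'}$. On this family, each of MMD, $\mathrm{SW}_1$ and $\mathrm{SW}_2^2$ is proportional to $|p-p'|$. Thus $K(x_p,x_{p'})=e^{-\gamma'|p-p'|}$ for some $\gamma'>0$.

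Let the input law be supported on $m+1$ values of $p$ with spacing $\delta$, and let $\pi_{\min}$ be its smallest mass. We need two spectral bounds.

First, the Gram matrix is $(r^{|i-j|})_{i,j}$ with $r=e^{-\gamma'\delta}$. Its Toeplitz symbol is the Poisson kernel, which is at least $(1-r)/(1+r)\gtrsim\delta$. So every function on the support has the form $\langle\theta,\Phi\rangle$, and
$$\mu_{m+1}\gtrsim\delta\,\pi_{\min}. \tag{13}$$

Second, choose $j$ values of $p$ so that every support point is within $m\delta/j$ of one of them. Every feature is then within squared distance $2\gamma'm\delta/j$ of their $j$-dimensional feature span. Hence $\sum_{i>j}\mu_i\le2\gamma'm\delta/j$. Taking $j=\lfloor i/2\rfloor$ gives
$$\mu_i\le12\gamma'm\delta\,i^{-2},\qquad2\le i\le m+1. \tag{14}$$
In particular, for fixed $m$ the capacity condition holds once $\delta$ is small. Below, $\delta_0$ and $\kappa$ are sufficiently small constants.

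*Part 1.* Let $p=\frac12+\omega\delta$, where $\omega$ is a digit with parity $\sigma$ and $\delta=\delta_0\Gamma^{-1/(c+2)}$. Compare the two functions $\pm\eta\sigma$, where $\eta^2=\kappa\delta^c$. By (13), (14) and $(\ast)$, both satisfy Assumption 2.

As in Section C.3, $|\log R_i|\le4\eta|\hat\sigma_{T_i}|$. Lemma 6 applies with $g=\pm2$, and $\min\{1,\delta^2T\}^2\le\delta^2T$. By Lemma 5, the divergence is $\lesssim\eta^2\delta^2\Gamma\le\kappa$. Lemma 4 gives risk $\gtrsim\eta^2\asymp\Gamma^{-c/(c+2)}$.

*Part 2.* Let $D=m+1=1+\lceil n^{1/(bc+1)}\rceil$ and $\delta=\delta_0D^{1-b}$, and use uniform masses. Since $b\ge2$, we have $m\delta\le\delta_0$, and (14) gives $\mu_i\le i^{-b}$. By (13), $\mu_D\gtrsim D^{-b}$.

Let $f_\tau$ equal $\eta\tau_j$ at the $j$th support point, with $\eta^2=\kappa D^{-bc}$. By $(\ast)$, the source condition holds. Use the input itself as side information. By Lemma 5, the left side of (12) is at most $18\eta^2n/D\le18\kappa$. Lemma 4 gives risk $\gtrsim\eta^2\asymp n^{-\alpha}$.

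*Part 3.* We match moments, following Lepski et al. (1999). Constants may now depend on $m$. Let $\omega$ be binomial with parameters $m$ and $1/2$, and put
$$\sigma=(-1)^\omega,\qquad p=\tfrac12+\omega\delta,\qquad\delta=\delta_0N^{-1/2}n^{-1/(2m)}.$$
Compare $\pm\eta\sigma$ with $\eta^2=\kappa\delta^c$. Both satisfy Assumption 2, as in Part 1.

Encode the points as signs $\zeta_k$, and let $\nu$ be the uniform law on $\{\pm1\}^N$. Given $\omega$, a bag has density $\Lambda_\omega=\prod_k(1+2\omega\delta\zeta_k)$ with respect to $\nu$. The conditional mean of $\sigma$ given the bag is
$$\hat\sigma=\frac{\mathbb E_\omega[\sigma\Lambda_\omega]}{\mathbb E_\omega[\Lambda_\omega]}.$$
The denominator is at least $2^{-m}$, since $\Lambda_0=1$. An $m$th finite difference annihilates polynomials of lower degree, so $\mathbb E[\sigma\omega^j]=0$ for $j<m$. When $4m^2\delta_0^2\le1$, Parseval's identity gives
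$$\mathbb E\hat\sigma^2\le2^m\sum_{j\ge m}\binom Nj(2\delta)^{2j}\big(\mathbb E[\sigma\omega^j]\big)^2\le2^{m+1}(4m^2N\delta^2)^m\le\frac{2^{m+1}}n.$$
By Lemma 5, the divergence is at most $32\eta^2n\,\mathbb E\hat\sigma^2\le1/2$. Lemma 4 gives risk $\gtrsim\delta^c\gtrsim N^{-c/2}n^{-1/m}$, since $c\le2$. ∎
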